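# Alone Together — How Many Sites Does Private Federated Causal Discovery Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated causal discovery promises that sites which each hold too little data can find a causal network together without giving up privacy. We determine how many sites this takes. We consider sparse linear Gaussian networks on $m$ variables, with site-specific parameters, at sample sizes where a trusted aggregator needs only a constant number of sites. If instead all messages must be differentially private, the required number is $m^{\kappa+o(1)}$ for an explicit exponent $\kappa\in[0,2)$. Above this threshold, a polynomial-time protocol recovers the Markov equivalence class exactly. Below it, no protocol, however interactive, returns a sparse graph containing even a constant fraction of the edges. This holds even when each site can find almost all edges by itself. We also determine the exponent for orienting a known skeleton.

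## 1 INTRODUCTION

Learning a causal network over many variables takes more data than most institutions have. When the data are sensitive, institutions cannot combine their records, and so they turn to federated methods.

Mian et al. (2023) proposed one such method, PERI, in which sites report only how badly candidate networks fit their data. They showed that minimizing the worst of these *regrets* is consistent, and proposed Laplace noise to obtain differential privacy. Their consistency results need the sample size of at least one site to diverge while the network stays fixed. Such a site could eventually solve the problem alone. The case that motivates federation, in which no site has enough data, remains open.

In this work we determine what privacy costs in this case. Suppose each site has $n=2r\log m/\lambda^2$ records, where $\lambda$ is the faithfulness margin and $r>0$ is a constant. With a trusted aggregator, $O(1+1/r)$ sites suffice. Now require $(\epsilon,\delta)$-private messages, and write $\epsilon^2n=m^{a}$. We prove that the necessary and sufficient number of sites is $m^{\kappa+o(1)}$, where

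$$\kappa(r,a)=\max\Big\{\big(\sqrt{2-a}-\sqrt r\big)_+^2,\ h(r)-a\Big\},\qquad h(r)=1-\frac{(r-1)_+^2}{4r}. \tag{1}$$

Here $m^{h(r)}$ is the number of adjacencies that one site gets wrong when it works alone and ignores privacy. For example, take $a=0$ and $r=4$. Each site can then find the skeleton up to about $m^{7/16}$ errors, yet $m^{0.43}$ private sites together cannot identify one percent of its edges.

Sec. 2 reviews related work and Sec. 3 fixes the setting. Sec. 4 states the results. Sec. 5 gives the protocol and Sec. 6 its privacy guarantee. We discuss limitations in Sec. 7. All proofs are in the Appendix.

## 2 RELATED WORK

Federated structure learning has been approached through continuous optimization (Ng and Zhang, 2022) and through regrets (Mian et al., 2023; Baldo and Assaad, 2025). Fassy El Fehri et al. (2026) give a private federated method for linear Gaussian networks, prove its privacy, and evaluate structure recovery empirically. The survey of Guo et al. (2026, Sec. 7.1) lists the minimax limits of structure learning under privacy as an open problem.

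With a trusted curator, there are private methods for causal graphs (Wang et al., 2020), Markov random fields (Zhang et al., 2020) and regression supports (Gu and Cai, 2026). Without one, limits are known for support recovery with one record per party (Butucea et al., 2020), density estimation (Cai et al., 2025) and selection (Asi et al., 2026). Braverman et al. (2016) and Dagan and Shamir (2018) prove communication lower bounds for sparse means and correlations. These bounds are aimed at signals that are weak at each machine. In our regime the local likelihood ratios are polynomial in $m$, and their exponents must be tracked exactly. We know of no earlier sharp threshold for the number of private sites.

Both terms of Eq. (1) have non-private antecedents. The function $h$ is the Hamming exponent of variable selection with rare and weak signals (Genovese et al., 2012; Ji and Jin, 2012). The first term has the form of the machine count of Amiraz et al. (2022), whose machines report their largest coordinates of a sparse normal mean. They leave the optimality of their trade-off open.

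We use several existing tools: the Hellinger inequality of Jayram (2009), the release of stable answers through the sparse vector technique (Bun et al., 2017; Bassily et al., 2018), and bias-corrected precision estimates (Janková and van de Geer, 2015). The main new ingredients are Lemmas 10 and 11 for the lower bound and Lemma 15 for the upper bound.

## 3 PRELIMINARIES

### 3.1 Notation and Assumptions

There are $m$ variables and $d$ independent sites. Site $i$ holds $n$ i.i.d. records from $\mathcal N(0,\Sigma_i)$. All these distributions are Markov to one DAG $G^*$, but their parameters may differ. We write $\rho_{uv|S}$ for a partial correlation and $G\sim G^*$ for Markov equivalence, which means having the same skeleton and v-structures (Verma and Pearl, 1990).

Fix constants $\Delta\ge2$ and $B>1$. An *instance* satisfies the following at every site.

1. **Sparsity.** The moral graph of $G^*$ has maximum degree at most $\Delta$.
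2. **Conditioning.** The eigenvalues of $\Sigma_i$ lie in $[1/B,B]$.
3. **Faithfulness.** Let $|S|\le2\Delta$ and $u,v\notin S$. Then $|\rho_{uv|S}|\ge\lambda$ if $u,v$ are adjacent. The same holds if $u-w-v$ is an unshielded triple in which $w$ is a non-collider outside $S$ or a collider in $S$.

The last condition is restricted strong faithfulness (Uhler et al., 2013). It puts no lower bound on other partial correlations.

### 3.2 Private Protocols

A protocol runs for finitely many rounds. In each round the transcript so far determines whether the server or some site speaks. The message may depend on that transcript and on the speaker's data and coins. The output $\widehat G$ is a function of the final transcript $\Pi$. We do not limit computation, message length, or how often a site speaks.

**Definition 1.** *A protocol is private if $P(\Pi\in A\mid X)\le e^\epsilon P(\Pi\in A\mid X')+\delta$ for every event $A$ and all inputs $X,X'$ that differ in one record of one site.*

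This includes PERI whenever its noise is calibrated to protect the whole transcript.

We let $m\to\infty$ with

$$n\lambda^2=(2r+o(1))\log m,\qquad \epsilon^2n=m^{a+o(1)},$$

for fixed $r>0$ and $a\in[0,2]$. Throughout we assume

$$0<\epsilon<1,\qquad \epsilon^2n\ge\log^{20}m,\qquad n\le m^{O(1)},\qquad e^{-\log^2m}\le\delta\le(\epsilon/m)^4 .$$

A polynomial bound on $\delta$ is needed, since a site may publish all its data with probability $\delta$. Protocols may depend on all these parameters. We write $s=\sqrt{2\log m/n}$, so that $\lambda=(\sqrt r+o(1))s$.

### 3.3 Regret

Each site clips its data entries to $[-\log m,\log m]$ and forms the second-moment matrix $\widehat\Sigma$. It computes $\widehat\rho_{uv|S}$ from the submatrix on $\{u,v\}\cup S$, after clipping the eigenvalues of that submatrix to $[1/(2B),2B]$.

Sites are asked two kinds of *questions*, each with a statistic $T$.

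- Are $u$ and $v$ adjacent? Here $T=\min_{|S|\le\Delta}|\widehat\rho_{uv|S}|$.
- Is $w$ a non-collider on the unshielded triple $u-w-v$? Here $T=\min_{|S|\le\Delta,\,w\notin S}|\widehat\rho_{uv|S}|$.

The regret of a DAG is its score minus the best score. Take the Gaussian negative log-likelihood on $\{u,v\}\cup S$ as the score. Absent clipping, the DAG that imposes only $u\perp v\mid S$ has regret $-\frac n2\log(1-\widehat\rho_{uv|S}^{\,2})$. Thus $T$ is a monotone function of the least regret incurred by answering no.

## 4 THE NUMBER OF SITES

**Problem Statement.** *Find the smallest $d$ for which a private protocol achieves $P(\widehat G\sim G^*)\to1$ uniformly over all instances.*

### 4.1 The Threshold

**Theorem 1.** *Let $\kappa$ be as in Eq. (1) and fix $\eta>0$.*

1. *If $d\ge m^{\kappa+\eta}$, a polynomial-time private protocol achieves $P(\widehat G\sim G^*)\to1$ uniformly over all instances.*
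2. *If $d\le m^{\kappa-\eta}$, consider any private protocol whose outputs have $o(m^2)$ edges. There are instances with identically distributed sites and $\Theta(m)$ edges on which the expected fraction of true adjacencies in $\widehat G$ tends to zero.*

The second part rules out exact recovery by any protocol, since outputs with more than $m$ edges can be discarded on these instances. The two parts also show that heterogeneity does not change the exponent. For $a=0$ there are four phases.

| Signal $r$ | Exponent $\kappa(r,0)$ |
|---|---|
| $0<r\le3-2\sqrt2$ | $(\sqrt2-\sqrt r)^2$ |
| $3-2\sqrt2\le r\le1$ | $1$ |
| $1\le r\le3+2\sqrt2$ | $1-(r-1)^2/(4r)$ |
| $r\ge3+2\sqrt2$ | $0$ |

### 4.2 Comparison with a Single Site

**Theorem 2.** *For one site without privacy constraints, the minimax expected number of wrong adjacency decisions is $m^{h(r)+o(1)}$. If $r>3+2\sqrt2$, the site can recover the equivalence class with probability tending to one.*

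When the second term of Eq. (1) is the larger one, the threshold therefore reads $\epsilon^2nd=m^{h(r)+o(1)}$. The federation needs about $1/\epsilon^2$ records for each mistake that one member would make alone. For small federations, Thms. 1 and 2 give a dichotomy.

**Corollary 3.** *Let $a=0$, $d=m^{o(1)}$ and $r\ne3+2\sqrt2$. Either every site can recover the equivalence class alone, or no private protocol with $o(m^2)$ output edges finds a constant fraction of the adjacencies in the worst case.*

### 4.3 Orientation and Trust

The cost does not come only from searching among $m^2$ pairs. Orienting edges is expensive too.

**Theorem 4.** *Suppose the skeleton of $G^*$ is public. Let $\kappa'=(1-a-r/4)_+$ and fix $\eta>0$. With $d\ge m^{\kappa'+\eta}$ sites, a private protocol recovers all v-structures with probability tending to one. With $d\le m^{\kappa'-\eta}$ sites, every private protocol misclassifies an expected fraction at least $1/2-o(1)$ of the unshielded triples on some instance.*

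Both costs disappear if regrets can be combined before they are privatized.

**Proposition 5.** *If a trusted aggregator sees the statistics $T$, and only its output must be $(\epsilon,\delta)$-private, then at most $32/r+4$ sites are needed for exact recovery with probability tending to one.*

The lower bounds rest on the following idea. A site occasionally sees data for a pair of variables that are plausible both with and without an edge. A protocol that distinguishes the two cases must treat such ambiguous data differently from at least one of them. It then reveals something about the sample beyond its distribution. Privacy allows this for only about $\epsilon^2n$ pairs, whereas a site has about $m^{h(r)}$ ambiguous ones.

## 5 ALGORITHM

Fix a small $\eta>0$ and a sufficiently large constant $C_0$. Set

$$c=\lfloor\epsilon^2n/\log^{16}m\rfloor,\qquad g=C_0/\sqrt n,\qquad y_r=\begin{cases}\sqrt r,&r\le1,\\ (1+r)/(2\sqrt r),&r>1.\end{cases}$$

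Then $c=m^{a+o(1)}$, $c\to\infty$ and $g=o(s)$. Moreover,

$$\min\{2-y_r^2,\ 1-(\sqrt r-y_r)^2\}=h(r), \tag{2}$$

and the two terms are equal when $r>1$.

**Flagging.** FLAG is the algorithm Sparse of Dwork and Roth (2014, Sec. 3.6), with threshold zero, cutoff $c$ and privacy parameters $(\epsilon,\delta/2)$. It examines statistics in order, flags those that exceed zero after adding noise, and stops after $c$ flags.

**Answering.** Given questions and a level $y$, a site runs FLAG on the statistics $2g-|T-ys|$. For every examined question that is not flagged, it answers yes if $T>ys$ and no otherwise. Only close decisions use up its budget.

**Voting.** In $\mathrm{VOTE}(J,y,W)$, the server assigns the questions in $J$ independently and uniformly to $\lceil m^\eta W/c\rceil$ groups. A fresh site answers each group at level $y$. The server repeats this $\lceil\log m\rceil$ times and takes majorities.

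**Screening.** For $r\le1$ we first shorten the list of pairs. Let $\mathcal A_u$ be the set of vectors $\theta$ with at most $\Delta+1$ nonzero entries, all multiples of $1/n$, such that $\|\theta\|_2\le2B$ and $\theta_u\ge1/(2B)$. With $\bar y=\sqrt{2-a}+\eta$ and unit vectors $\mathbf e_u$, define

$$Z_{uv}=\max_{\theta\in\mathcal A_u,\,\theta'\in\mathcal A_v}\Big\{|\theta_v+\theta'_u-\theta^\top\widehat\Sigma\theta'|-\bar ys\sqrt{\theta_u\theta'_v}-\log m\,\big(\|\widehat\Sigma\theta-\mathbf e_u\|_\infty^2+\|\widehat\Sigma\theta'-\mathbf e_v\|_\infty^2\big)\Big\}.$$

This compares a bias-corrected precision entry with a high threshold. Let $z_0=(\bar y+2B\eta-\sqrt r)_+$. SCREEN visits $\lceil m^{1+\eta}/c\rceil+\lceil m^{z_0^2+\eta}\rceil$ fresh sites in turn. Each draws $\zeta$ uniformly from $[0,\eta s]$ and runs FLAG on $Z_{uv}-\zeta$ over the pairs that no earlier site has flagged. SCREEN returns all flagged pairs.

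**Algorithm 1: Private federated causal discovery**

1. If $r>1$, obtain the skeleton by $\mathrm{VOTE}(\text{all pairs},y_r,m^{h(r)})$.
2. If $r\le1$, let $J$ be the output of SCREEN and obtain the skeleton by $\mathrm{VOTE}(J,\sqrt r/2,|J|)$.
3. Abort if the skeleton has a degree above $\Delta$.
4. Obtain the v-structures by $\mathrm{VOTE}(\text{unshielded triples},\sqrt r/2,m^{1-r/4})$.
5. Return the skeleton with these v-structures.

For fixed $\Delta$, every minimum and maximum ranges over polynomially many choices. For $r>1$, all messages are computed from regrets alone.

## 6 PRIVACY OF SHARING ONLY DECISIONS

Privacy holds for arbitrary data, whether or not the assumptions of Sec. 3.1 are met.

**Lemma 6.** *Replacing one record changes each $T$ and each $Z_{uv}$ by at most $Q=O(\log^5m/n)$. Let FLAG be calibrated to $Q$ and run on at most $m^2$ statistics. Outside an event of probability $\delta/2$ that depends only on its coins, it flags every examined statistic that is at least $g$, and none that is at most $-g$.*

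Unflagged answers can then be released without noise.

**Proposition 7.** *Algorithm 1 is private in the sense of Definition 1.*

## 7 DISCUSSION AND CONCLUSION

We determined the exponent of the number of sites needed for private federated causal discovery. A shortfall of a constant factor in local sample size costs a constant number of sites with a trusted aggregator, but can cost polynomially many without one. Better scores and more rounds cannot close this gap. This is a concrete reason to combine local statistics by secure computation before adding noise.

The results concern exponents in the worst case. We have not optimized logarithmic factors or running time, and we make no claim about practical performance. The lower bounds also apply to pure differential privacy, to smaller faithfulness margins, and to any model class containing ours. The upper bounds use Gaussianity, fixed $\Delta$ and $B$, and $\delta>0$. We leave open the exponents for one-round protocols and for $n\lambda^2=o(\log m)$.

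# Appendix

## A PROOFS AND FORMAL RESULTS

Implicit constants may depend on fixed parameters, but never on the instance. A quantity is *negligible* if it is $m^{-\omega(1)}$. We use the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_2$, which satisfies $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$.

### A.1 What a Private Transcript Reveals

The first lemma is due to Jayram (2009); see also Braverman et al. (2016).

**Lemma 8.** *Fix two laws $P,P'$ for a site's dataset. Let $\Pi_I$ be the law of the transcript when the sites in $I$ use $P'$ and the others use $P$. Then $H^2(\Pi_\emptyset,\Pi_{[d]})\le4\sum_iH^2(\Pi_\emptyset,\Pi_{\{i\}})$.*

*Proof.* Given the transcript so far, the law of a site's next message depends only on the law of that site's data. With respect to a common dominating measure, the density $p_I$ of $\Pi_I$ is therefore a product whose $i$-th factor depends on $I$ only through whether $i\in I$. For disjoint $I,I'$ this gives $p_Ip_{I'}=p_\emptyset p_{I\cup I'}$. Writing $f(I)=H^2(\Pi_\emptyset,\Pi_I)$, we get $H^2(\Pi_I,\Pi_{I'})=f(I\cup I')$.

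Vectors in a Hilbert space satisfy $\sum_{1\le i<j\le k}\|v_i-v_j\|^2\le k\sum_{i=1}^k\|v_i-v_0\|^2$. Hence $k$ disjoint sets satisfy $\sum_{i<j}f(I_i\cup I_j)\le k\sum_if(I_i)$. For even $k$, a random pairing contains each pair with probability $1/(k-1)$. So merging along some pairing multiplies $\sum f$ by at most $k/(k-1)$. Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. □

The next lemma adapts the Fisher information bound for local privacy (Barnes et al., 2020), treating $\delta$ as in fingerprinting arguments (Steinke and Ullman, 2017).

**Lemma 9.** *Let $x$ be a random record, and let the conditional laws of $\Pi$ given any two values of $x$ be $(\epsilon,\delta)$-indistinguishable. Let $\xi_1(x),\dots,\xi_k(x)$ be centered and orthogonal, with $k\le m^2$ and $\|\xi_j\|_4\le\sigma$. Then $\sum_j\mathbb E\big[\mathbb E[\xi_j\mid\Pi]^2\big]\le6\epsilon^2\sigma^2$.*

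*Proof.* Put $b=\mathbb E[\xi\mid\Pi]$, $V=\mathbb E\|b\|^2$ and $F=\langle b(\Pi),\xi(x)\rangle$. Let $\nu$ be the joint law of $(x,\Pi)$ and $\nu'$ the product of its marginals. Then $\mathbb E_\nu F=V$, $\mathbb E_{\nu'}F=0$ and $\mathbb E_{\nu'}F^2\le\sigma^2V$. Thus $\mathbb E_{\nu'}F_+=\mathbb E_{\nu'}F_-\le\sigma\sqrt V/2$. By Cauchy–Schwarz and Jensen, $\|F\|_2\le k\sigma^2$ under both laws.

By privacy, the measures $(\nu-e^\epsilon\nu')_+\le\nu$ and $(\nu'-e^\epsilon\nu)_+\le\nu'$ have mass at most $\delta$. The integral of $|F|$ against either is at most $k\sigma^2\sqrt\delta\le\epsilon^2\sigma^2$. Therefore

$$V\le e^\epsilon\mathbb E_{\nu'}F_+-e^{-\epsilon}\mathbb E_{\nu'}F_-+2\epsilon^2\sigma^2\le1.2\,\epsilon\sigma\sqrt V+2\epsilon^2\sigma^2 ,$$

which implies the claim. □

We now pass from one record to a whole protocol. Write $\Pi[P]$ for the law of the transcript when every site's dataset has law $P$.

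**Lemma 10.** *Let $P=\mu^{\otimes n}$, and let $\mathcal E$ be a set of size at most $m^2$. For $e\in\mathcal E$, let $P_e$ have density $\Lambda_{e,n}$ with respect to $P$, where $\Lambda_{e,t}=\prod_{j\le t}(1+\xi_{e,j})$ and $\xi_{e,t}>-1$ depends on the first $t$ records. Suppose that, for each value of the first $t-1$ records, the functions $(\xi_{e,t})_{e\in\mathcal E}$ of record $t$ are centered and orthogonal under $\mu$, with $L^4(\mu)$ norm at most $\sigma$. Then for every private protocol and every $A\ge1$,*

$$\frac1{|\mathcal E|}\sum_eH^2(\Pi[P],\Pi[P_e])\le\frac{48\,dA\epsilon^2n^2\sigma^2}{|\mathcal E|}+16\,d\max_eP_e\Big(\max_t\Lambda_{e,t}>A\Big).$$

*Proof.* Fix one site, with records $x_1,\dots,x_n$. Expectations are taken with all sites following $P$. Fix $e$ and drop it from the subscripts.

Let $\tau$ be the first $t$ with $\Lambda_t>A$. The stopped martingale $\Lambda_{n\wedge\tau}$ is the density of a law $\bar P_e$. This law agrees with $P_e$ on $\{\max_t\Lambda_t\le A\}$, so

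$$\mathrm{TV}(P_e,\bar P_e)\le P_e(\max_t\Lambda_t>A).$$

Let $Y_t=\mathbb E[\Lambda_{t\wedge\tau}\mid\Pi]$. Then $Y_0=1$, and $Y_n$ is the likelihood ratio of the transcript when our site alone switches to $\bar P_e$. Put $W_t=\Lambda_{t-1}\mathbf 1\{\tau\ge t\}$ and $b_t=\mathbb E[\xi_t\mid x_{<t},\Pi]$. Since $W_t$ depends only on $x_{<t}$ and $W_t\le\min\{A,\Lambda_{(t-1)\wedge\tau}\}$, Cauchy–Schwarz gives

$$|Y_t-Y_{t-1}|=\big|\mathbb E[W_tb_t\mid\Pi]\big|\le\sqrt{Y_{t-1}}\,\sqrt{A\,\mathbb E[b_t^2\mid\Pi]} .$$

Hence $|\sqrt{Y_t}-\sqrt{Y_{t-1}}|^2\le A\,\mathbb E[b_t^2\mid\Pi]$, and

$$\mathbb E(\sqrt{Y_n}-1)^2\le nA\sum_t\mathbb E\,b_t^2 .$$

Given $x_{<t}$, the record $x_t$ is independent of all remaining records. Averaging over those records preserves indistinguishability, so Lemma 9 gives $\sum_e\mathbb E\,b_{e,t}^2\le6\epsilon^2\sigma^2$. By the triangle inequality, the squared Hellinger distances for switching our site to $P_e$ sum over $e$ to at most

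$$12A\epsilon^2n^2\sigma^2+4\sum_e\mathrm{TV}(P_e,\bar P_e).$$

Lemma 8 completes the proof. □

### A.2 Ambiguous Data

Let $\mu_0$ and $\mu_1$ be the laws of a pair $(x,x')$ of jointly Gaussian standard variables with correlation $0$ and $\lambda$. The ratio $\ell=d\mu_1/d\mu_0$ satisfies

$$\log\ell=-\tfrac12\log(1-\lambda^2)+\frac{2\lambda xx'-\lambda^2(x^2+x'^2)}{2(1-\lambda^2)} . \tag{3}$$

Since $|\log\ell|=O(\lambda(1+x^2+x'^2))$, both $\|\ell-1\|_{L^4(\mu_0)}$ and $\|1/\ell-1\|_{L^4(\mu_1)}$ are $O(\lambda)$. For a sequence of $n$ pairs, let $L_t=\prod_{j\le t}\ell(x_j,x_j')$.

We need a law whose density is bounded with respect to both $\mu_0^{\otimes n}$ and $\mu_1^{\otimes n}$, outside a negligible event. A fixed intermediate correlation leaves polynomial tails, so we correct the correlation after each record.

Fix $y\in(0,\sqrt r]$, and set $\rho=ys$ and $K=\sqrt{\log m}$. Let $[z]_M$ denote $z$ clipped to $[-M,M]$, and define

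$$\psi_t=[x_t]_{\log m}[x'_t]_{\log m},\qquad D_t=\sum_{j\le t}(\psi_j-\rho),\qquad\gamma_t=\rho-\frac Kn[D_{t-1}]_{2\sqrt n\log m}.$$

For large $m$ we have $|\gamma_t|\le3\log^{3/2}m/\sqrt n$ and $|\gamma_t\psi_t|\le3\log^{7/2}m/\sqrt n=o(1)$. Thus $\Lambda_t=\prod_{j\le t}(1+\gamma_j\psi_j)$ is a positive martingale under $\mu_0^{\otimes n}$. Let $R_y$ be the law with density $\Lambda_n$.

**Lemma 11.** *There are deterministic $A_0=m^{y^2+o(1)}$ and $A_1=m^{(\sqrt r-y)^2+o(1)}$, both at least one, such that $\max_t\Lambda_t\le A_0$ and $\max_t\Lambda_t/L_t\le A_1$ outside an event of negligible $R_y$-probability.*

*Proof.* Let $\Omega$ be the event that no coordinate is clipped, that $\sum_{j\le n}(\psi_j-\rho)^2\le2n$, and that for all $t$,

$$\Big|\sum_{j\le t}\psi_j\Big|\le\sqrt n\log m,\qquad\Big|\sum_{j\le t}(x_j^2+x_j'^2-2)\Big|\le\sqrt n\log m,\qquad\Big|\sum_{j\le t}\gamma_j^2(\psi_j^2-1)\Big|\le1 .$$

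Under $\mu_0^{\otimes n}$, the complement of $\Omega$ has negligible probability. For the last condition, use Azuma's inequality: the increments are $O(\log^7m/n)$, and $1-\mathbb E\psi_j^2$ is negligible. The other conditions follow from Gaussian tails and Bernstein's inequality.

On $\Omega$ we have $|D_t|\le2\sqrt n\log m$, so $\gamma_t=\rho-KD_{t-1}/n$. Taylor expansion and Eq. (3) give, uniformly in $t$,

$$\log\Lambda_t=\sum_{j\le t}\Big(\gamma_j\psi_j-\frac{\gamma_j^2}2\Big)+O(1),\qquad\log L_t=\sum_{j\le t}\Big(\lambda\psi_j-\frac{\lambda^2}2\Big)+O(1).$$

Let $\lambda_0\in\{0,\lambda\}$. Substitute $\psi_j=\rho+D_j-D_{j-1}$ and use $2\sum_{j\le t}D_{j-1}(D_j-D_{j-1})\ge D_t^2-2n$. This yields

$$\begin{aligned}
&\sum_{j\le t}\Big(\gamma_j\psi_j-\frac{\gamma_j^2}2-\lambda_0\psi_j+\frac{\lambda_0^2}2\Big)\\
&\quad=\frac{t(\rho-\lambda_0)^2}2+(\rho-\lambda_0)D_t-\frac Kn\sum_{j\le t}D_{j-1}(D_j-D_{j-1})-\frac{K^2}{2n^2}\sum_{j\le t}D_{j-1}^2\\
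&\quad\le\frac{n(\rho-\lambda_0)^2}2+(\rho-\lambda_0)D_t-\frac{KD_t^2}{2n}+K\\
&\quad\le\Big(1+\frac1K\Big)\frac{n(\rho-\lambda_0)^2}2+K .
\end{aligned}$$

As $ns^2/2=\log m$, both claimed bounds hold on $\Omega$.

Finally, stop $\Lambda$ when it first exceeds $A_0$. The resulting law has density at most $2A_0$ and agrees with $R_y$ on $\Omega$. Hence $R_y(\Omega^c)\le2A_0\,\mu_0^{\otimes n}(\Omega^c)$, which is negligible. □

In the notation of Lemma 10, the increments of $R_y$ are $\gamma_t\psi_t$ relative to $\mu_0$ and $(1+\gamma_t\psi_t)/\ell-1$ relative to $\mu_1$. In both cases they are centered, and we may take $n\sigma^2=O(\log^7m)$.

### A.3 Lower Bounds

*Proof of Theorem 1, part 2.* For a matching $M$ on the variables, let $P_M$ be the law of $n$ records in which matched pairs follow $\mu_1$, other variables are standard Gaussian, and all these blocks are independent. For large $m$ this is an instance with skeleton $M$.

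Choose $M$ uniformly among matchings with $k=\lfloor m/4\rfloor$ edges. Choose $e$ uniformly among the $\Theta(m^2)$ pairs of unmatched variables. By symmetry, $M+e$ is a uniform matching with $k+1$ edges, and $e$ is a uniform edge of it. We bound

$$\bar H=\mathbb E_{M,e}\,H^2(\Pi[P_M],\Pi[P_{M+e}])$$

in two ways.

*First bound.* Let $P_{M,e}$ be obtained from $P_M$ by giving the two columns of $e$ the law $R_{y_r}$.

Apply Lemma 10 with base $P_M$, the family of all unmatched pairs, and $A=A_0$. Each increment integrates to zero in either of its two coordinates. For distinct pairs $e,e'$, some coordinate of $e$ does not occur in $e'$. So the increments are orthogonal even when the pairs overlap.

Apply Lemma 10 again with base $P_{M+e}$, the family of its $k+1$ edges, and $A=A_1$. These increments are orthogonal because the blocks are independent.

Both applications compare the base with the same law $P_{M,e}$. The triangle inequality, Lemma 11 and Eq. (2) give

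$$\bar H\le d\,m^{a+o(1)}\big(m^{y_r^2-2}+m^{(\sqrt r-y_r)^2-1}\big)=d\,m^{a-h(r)+o(1)} .$$

*Second bound.* Suppose $y:=\sqrt{2-a}>\sqrt r$. Apply Lemma 10 with base $P_M$ and alternatives $P_{M+e}$. The increments $\ell-1$ integrate to zero in either coordinate, so they are again orthogonal, and $\sigma=O(\lambda)$.

Take $A=m^{2y\sqrt r-r}$ and $p=y/\sqrt r-1$. A Gaussian integral gives

$$\mathbb E_{\mu_1}\ell^p=(1-\lambda^2)^{-p/2}(1-p^2\lambda^2)^{-1/2}\ge1 .$$

Thus $L_t^p$ is a submartingale under $\mu_1^{\otimes n}$. By Doob's inequality,

$$\mu_1^{\otimes n}\big(\max_tL_t>A\big)\le A^{-p}m^{p(1+p)r+o(1)}=m^{-(y-\sqrt r)^2+o(1)} .$$

Also $Am^{a-2}=m^{-(y-\sqrt r)^2}$. Hence $\bar H\le d\,m^{-(y-\sqrt r)^2+o(1)}$.

If $1\le d\le m^{\kappa-\eta}$, one of the two bounds gives $\bar H=o(1)$. Averaging over $M$ and $e$,

$$P(e\in\widehat G\mid M+e)\le P(e\in\widehat G\mid M)+\sqrt{\bar H}=o(1),$$

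because under $P_M$ the output has $o(m^2)$ edges and $e$ is an independent choice among $\Theta(m^2)$ pairs. The left side is the expected fraction of true adjacencies found. □

*Lower bound in Theorem 2.* Use the same $M,e$ and $P_{M,e}$ with one site. Let $\Omega$ be the event of Lemma 11 for the columns of $e$. Then

$$P_M(e\in\widehat G)\ge\frac{P_{M,e}(e\in\widehat G,\Omega)}{A_0},\qquad P_{M+e}(e\notin\widehat G)\ge\frac{P_{M,e}(e\notin\widehat G,\Omega)}{A_1}.$$

The numerators sum to $1-o(1)$, so one of them averages at least $1/3$. Up to constants, there are therefore either $m^2/A_0$ expected false adjacencies under $M$, or $m/A_1$ expected missing ones under $M+e$. By Eq. (2), both quantities are at least $m^{h(r)-o(1)}$. □

*Lower bound in Theorem 4.* Take $k=\lfloor m/3\rfloor$ independent triples $u-w-v$, and leave the other variables isolated. In each triple let $X_w$ be standard Gaussian, and let

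$$X_u=\sqrt\lambda\,X_w+\sqrt{1-\lambda}\,x,\qquad X_v=\sqrt\lambda\,X_w-\sqrt{1-\lambda}\,x',$$

where the standard Gaussian pair $(x,x')$ is independent of $X_w$.

If $(x,x')$ has correlation zero, the triple is a fork with $\rho_{uv}=\lambda$. If it has correlation $\lambda'=\lambda/(1-\lambda)$, then $X_u\perp X_v$, so the triple is a collider with $\rho_{uv|w}=-\lambda'$. Adjacent variables have partial correlations $(1+o(1))\sqrt\lambda$. Hence every choice $\omega\in\{\text{fork},\text{collider}\}^k$ is an instance for large $m$, and all have the same skeleton.

Sec. A.2 applies with $\lambda'$ in place of $\lambda$. For each $\omega$, apply Lemma 10 to the $k$ laws that give one triple's pair $(x,x')$ the law $R_{\sqrt r/2}$. The increments are orthogonal by independence, and we may take $A=m^{r/4+o(1)}$.

Let $\omega^j$ be $\omega$ with entry $j$ flipped. Modifying triple $j$ yields the same law from $\omega$ as from $\omega^j$. So the squared Hellinger distance between their transcripts, averaged over uniform $\omega$ and $j$, is at most $d\,m^{a+r/4-1+o(1)}=o(1)$. The average probability of misclassifying a triple is therefore at least $1/2-o(1)$. □

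### A.4 Privacy

*Proof of Lemma 6.* Entries of $\widehat\Sigma$ are at most $\log^2m$ in absolute value, and change by at most $2\log^2m/n$. Eigenvalue clipping is the Frobenius projection onto a convex set, on which partial correlation is Lipschitz. So each $\widehat\rho_{uv|S}$ changes by $O(\log^2m/n)$. Vectors in $\mathcal A_u$ have bounded $\ell_1$ norm, so the objective defining $Z_{uv}$ changes by $O(\log^5m/n)$. Minima and maxima preserve these bounds.

Sparse adds Laplace noise of scale $b=Q\sqrt{32c\log(2/\delta)}/\epsilon$ to its threshold, redrawn after each flag, and noise of scale $2b$ to each statistic. For statistics of sensitivity $Q$ it is $(\epsilon,\delta/2)$-differentially private (Dwork and Roth, 2014, Thm. 3.25).

Here $b=O(1/(\sqrt n\log^2m))$. Draw the at most $3m^2$ noise variables in advance. All have absolute value at most $4b\log^2m<g/2$, except with probability $3m^2e^{-2\log^2m}\le\delta/2$. □

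*Proof of Proposition 7.* Each site is used once. Earlier messages do not depend on its data, and later ones are post-processing. So it suffices to consider one site's message. A screening site only runs FLAG.

For an answering site, let $Y$ be the output of FLAG, and let $F_X(Y)$ be $Y$ with the answers computed from $X$ attached. On the good event of Lemma 6, each answered question has $|T-ys|>g\ge Q$. Thus $F_X(Y)=F_{X'}(Y)$ for any neighbor $X'$. For every event $A$,

$$P_X(F_X(Y)\in A)\le P_X(F_{X'}(Y)\in A)+\delta/2\le e^\epsilon P_{X'}(F_{X'}(Y)\in A)+\delta .\qquad\square$$

### A.5 Upper Bounds

Fix a site, and write $\Theta=\Sigma^{-1}$ and $E=\widehat\Sigma-\Sigma$. Off the diagonal, $\Theta$ is supported on the moral graph. Call the data *regular* if no entry is clipped and $\|E\|_{\max}\le Cs$. By Bernstein's inequality, for each constant $C'$ we can choose $C$ so that the data are regular except with probability $m^{-C'}$.

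We first show that minimizing over conditioning sets does not change tail exponents.

**Lemma 12.** *For fixed $z>0$ and all $u\ne v$,*

$$P\Big(\max_{|S|\le\Delta}|\widehat\rho_{uv|S}-\rho_{uv|S}|\ge zs\Big)\le m^{-z^2+o(1)} .$$

*Proof.* Take $C'=z^2+1$. Let $\alpha^\top X$ and $\beta^\top X$ be the standardized residuals of $X_u$ and $X_v$ given $X_S$, and let $\rho=\rho_{uv|S}$. On regular data no eigenvalue is clipped. Taylor expansion gives, uniformly in $S$,

$$\widehat\rho_{uv|S}-\rho=\alpha^\top E\beta-\frac\rho2\big(\alpha^\top E\alpha+\beta^\top E\beta\big)+O(s^2). \tag{4}$$

Computed on unclipped data, the linear term is an average of $n$ centered, uniformly subexponential variables of variance $(1-\rho^2)^2\le1$. By Bernstein's inequality, for fixed $z'>0$ its absolute value exceeds $z's$ with probability at most $m^{-z'^2+o(1)}$.

To control all $S$ at once, we use the decay of inverses of sparse matrices (Demko et al., 1984). A conditional covariance matrix is the inverse of a principal submatrix $\Theta'$ of $\Theta$, and $\Theta'^{-1}=B^{-1}\sum_{j\ge0}(I-\Theta'/B)^j$. Hence, for any conditioning set $S'$,

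$$|\mathrm{Cov}(X_u,X_w\mid X_{S'})|\le B(1-B^{-2})^{\mathrm{dist}(u,w)},$$

with distance measured in the moral graph. The coefficient of $X_w$ in the regression of $X_u$ on $X_S$ is $\mathrm{Cov}(X_u,X_w\mid X_{S\setminus w})/\mathrm{Var}(X_w\mid X_{S\setminus w})$. So the entries of $\alpha$ decay geometrically with the distance from $u$, and those of $\beta$ with the distance from $v$.

Both vectors have at most $\Delta+1$ nonzero entries, and the degree is bounded. For each $\eta'>0$, up to $\ell_1$ error $\eta'$, the triples $(\alpha,\beta,\rho)$ therefore lie in a bounded set whose dimension does not depend on $m$. Consequently $O_{\eta'}(1)$ of the sets $S$ form an $O(\eta')$-net. On regular data, passing to the net changes Eq. (4) by $O(\eta's)$. Take a union bound over the net and let $\eta'\to0$. □

**Lemma 13.** *Let $J$ contain $N_0$ questions with answer no and $N_1$ with answer yes, with $|J|\le m^2$. Suppose $0<y<\sqrt r$ and $N_0m^{-y^2}+N_1m^{-(\sqrt r-y)^2}=O(W)$. Then $\mathrm{VOTE}(J,y,W)$ uses at most $(1+W/c)m^{2\eta}$ sites, and answers all questions correctly with probability $1-o(1)$.*

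*Proof.* If the answer is yes, faithfulness gives $|\rho_{uv|S}|\ge\lambda$ for every $S$ in the minimum defining $T$. If it is no, let $S$ be the parent set of whichever of $u,v$ comes later in a topological order. Then $\rho_{uv|S}=0$, and $S$ contains no common child of $u$ and $v$.

Call a question *bad* at a site if $T$ lies on the wrong side of $ys$ or within $3g$ of it. By Lemma 12, this has probability at most $m^{-y^2+o(1)}$ for a no and $m^{-(\sqrt r-y)^2+o(1)}$ for a yes. On the good event of Lemma 6, only bad questions are flagged.

Fix a question. The expected number of other bad questions in its group is at most $c\,m^{-\eta+o(1)}$. So it is examined and answered correctly with probability $1-o(1)$, uniformly over sites. Over $k=\lceil\log m\rceil$ independent repetitions, the majority fails with probability at most $2^k(o(1))^{k/2}$, which is negligible. A union bound over $J$ finishes the proof. □

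**Lemma 14.** *If $\|E\|_{\max}=O(s)$, then uniformly in $u\neq v$,*

$$Z_{uv}=|\Theta_{uv}-(\Theta E\Theta)_{uv}|-\bar ys\sqrt{\Theta_{uu}\Theta_{vv}}+O(s^2\log m).$$

*Proof.* Write $\theta=\Theta\mathbf e_u+\phi$ and $q=\|\widehat\Sigma\theta-\mathbf e_u\|_\infty$, and define $\phi',q'$ likewise from $\theta'$. Then $\|\Sigma\phi\|_\infty\le q+O(s)$. The vector $\phi$ has at most $2\Delta+2$ nonzero entries, and $\|\phi\|_2^2/B\le\|\phi\|_1\|\Sigma\phi\|_\infty$. Hence $\|\phi\|_1=O(q+s)$, and similarly $\|\phi'\|_1=O(q'+s)$.

We have the identity

$$\theta_v+\theta'_u-\theta^\top\widehat\Sigma\theta'=\Theta_{uv}-\phi^\top\Sigma\phi'-\theta^\top E\theta' .$$

So the first two terms of the objective equal the claimed main term up to $O(q^2+q'^2+s^2)$. The penalty absorbs the $q^2+q'^2$ part, which proves the upper bound. For the lower bound, round $\Theta\mathbf e_u$ and $\Theta\mathbf e_v$ to the grid. Then $q,q'=O(s)$. □

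The error $s^2\log m$ is $o(s)$.

**Lemma 15.** *With probability $1-o(1)$, SCREEN returns every adjacent pair.*

*Proof.* Consider one site and condition on the earlier transcript. Call a pair *moral* if it is an edge of the moral graph.

*Non-moral pairs.* For such a pair $\Theta_{uv}=0$. On unclipped data, $(\Theta E\Theta)_{uv}/\sqrt{\Theta_{uu}\Theta_{vv}}$ is then an average of products of independent standard Gaussians. On regular data and the good event of Lemma 6, Lemma 14 and Bernstein's inequality bound the expected number of non-moral flags by $m^{2-\bar y^2+o(1)}=o(c)$. So there are at most $c/4$ of them with probability $1-o(1)$.

Let $Z^*$ be the $\lceil c/2\rceil$-th largest value of $Z$ among the remaining pairs, or $-\infty$ if there are too few. Call the site *busy* if $P(Z^*\ge\zeta)\ge1/2$, and *idle* otherwise. This depends only on the earlier transcript. Since $\zeta$ is uniform on $[0,\eta s]$ and independent of the data,

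$$P(|Z^*-\zeta|\le g')=o(1)\quad\text{for every }g'=o(s). \tag{5}$$

*Busy sites.* By Eq. (5), a busy site flags at least $c/2$ pairs with probability at least $1/2-o(1)$. So it flags at least $c/4$ new moral pairs with probability at least $1/3$. There are at most $\Delta m/2$ moral pairs, so the expected number of busy sites is at most $6\Delta m/c$. By Markov's inequality, at least $m^{z_0^2+\eta}$ sites are idle with probability $1-o(1)$.

*Idle sites.* Fix a remaining adjacent pair $u,v$. We show that an idle site flags it with probability at least $m^{-z_0^2-o(1)}$. This requires an unusually large $Z_{uv}$ while the budget is still available. We obtain both by perturbing the data and then changing measure.

Conditioning on all other variables is equivalent to conditioning on the two Markov blankets. Faithfulness therefore gives $\rho:=|\Theta_{uv}|/\sqrt{\Theta_{uu}\Theta_{vv}}\ge\lambda$. Put

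$$z=(\bar y+2B\eta-\rho/s)_+\le z_0+o(1),\qquad\vartheta=-\operatorname{sign}(\Theta_{uv})\frac{zs}{\sqrt{\Theta_{uu}\Theta_{vv}}} .$$

Transform each record by $x\mapsto x+\vartheta\,(\Theta x)_u\mathbf e_v$. With probability $1-o(1)$, the original data are regular and the new data are not clipped. Since $\Theta\widehat\Sigma=I+O(s)$ entrywise, the new error matrix, still relative to $\Sigma$, is entrywise

$$E'=E+\vartheta(\mathbf e_u\mathbf e_v^\top+\mathbf e_v\mathbf e_u^\top)+O(s^2).$$

Apply Lemma 14 to both datasets. Columns of $\Theta$ have at most $\Delta+1$ nonzero entries, so all but $(\Delta+1)^2$ of the statistics change by $o(s)$. By idleness and Eq. (5), with probability at least $1/2-o(1)$, at most $\lceil c/2\rceil+(\Delta+1)^2<c$ of the new statistics exceed $\zeta-g$. In that case, on the good event of Lemma 6, FLAG examines every remaining pair.

Moreover $(\Theta E\Theta)_{uv}=o_P(s)$ and $\sqrt{\Theta_{uu}\Theta_{vv}}\ge1/B$. The new value of $Z_{uv}$ is therefore at least $2\eta s-o_P(s)$, which exceeds $\zeta+g$ with probability $1-o(1)$. So on the transformed data our pair is flagged with probability at least $1/3$.

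The Kullback–Leibler divergence of a transformed record from an original one is

$$\tfrac12\vartheta^2\Theta_{uu}\Theta_{vv}+\vartheta\Theta_{uv}-\log(1+\vartheta\Theta_{uv})=\tfrac12z^2s^2+O(s^4),$$

because $\vartheta\ne0$ implies $\Theta_{uv}=O(s)$. The log-likelihood ratio of one record has variance $O(s^2)$. By Chebyshev's inequality, under the transformed law the likelihood ratio of the dataset is at most $m^{z^2+o(1)}$ with probability $1-o(1)$. Under the original law, the pair is therefore flagged with probability at least $m^{-z_0^2-o(1)}$.

An adjacent pair thus survives $m^{z_0^2+\eta}$ idle sites with negligible probability. A union bound over the edges finishes the proof. □

*Proof of Theorem 1, part 1.* Privacy is Prop. 7. Each stage uses fresh sites, so we may condition on the success of earlier stages.

If $r>1$, Lemma 13 and Eq. (2) give the skeleton with $m^{(h(r)-a)_++O(\eta)}$ sites.

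If $r\le1$, then $h(r)=1$, and SCREEN uses $m^{\kappa+O(\eta)}$ sites. By Lemma 15 its output $J$ contains the skeleton. Since each site flags at most $c$ pairs, $|J|\le c\,m^{\kappa+O(\eta)}$. By Lemma 13, voting on $J$ needs $m^{\kappa+O(\eta)}$ further sites.

There are at most $\Delta^2m$ unshielded triples, so Lemma 13 classifies them with $m^{\kappa'+O(\eta)}$ sites. We have $\kappa'\le\kappa$ because $1-r/4\le h(r)$. Running the algorithm with a sufficiently small $\eta$ proves the claim. □

*Upper bound in Theorem 4.* This is the last stage of the preceding proof. □

*Upper bound in Theorem 2.* For $r\le1$, the empty graph makes $O(m)$ errors. For $r>1$, declare a pair adjacent when $T>y_rs$. By the error probabilities in the proof of Lemma 13 and Eq. (2), this makes at most $m^{h(r)+o(1)}$ errors in expectation. Thresholding at $\sqrt r\,s/2$ misclassifies at most $m^{1-r/4+o(1)}$ of the true unshielded triples in expectation. Both quantities tend to zero when $r>3+2\sqrt2$. □

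*Proof of Proposition 5.* Let $k$ be the least odd integer above $16/r$. The aggregator replaces each $T$ by its median over $k$ sites, which still has sensitivity $Q$. It then runs the answering routine at level $\sqrt r/2$, which is private by the proof of Prop. 7.

A median is bad only if the question is bad at half of the sites or more. This has probability at most $2^km^{-kr/8+o(1)}=o(m^{-2})$. So with probability $1-o(1)$, nothing is flagged and all answers are correct. One group of $k$ sites gives the skeleton, and a second gives the v-structures. □
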